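# Separating Advertising from a Two-Seller Marketplace: Exactly When Does Social Welfare Rise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kwark, Raghunathan and Wang (2025) study a marketplace with two Hotelling sellers, two sponsored positions, a given commission rate and costless targeting. They give a sufficient condition for separating the advertising business to lower social welfare. We give a necessary and sufficient condition, for all click-through rates and every valuation $v$ below twice the misfit cost $t$.

Two sharp thresholds follow. When separation changes targeting, it lowers welfare if at least two thirds of clicking consumers click both ads, or if $v/t\le(5+\sqrt{13})/6$. It always raises welfare by less than one seventh, and this bound is tight. On the original parameter range, these three constants survive when the platform may choose any monotone accuracy profile and breaks ties in favor of consumers.

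The results concern a family of symmetric outcomes that contains the original one. These are Nash equilibrium outcomes when the advertising fee is at most $5/6$ of the losing seller's value. For higher fees, they withstand deviations in price alone or in bids alone.

## 1. INTRODUCTION

A large online marketplace earns from a seller twice: through a commission on sales and through an auction for prominent listings. Proposals for structural separation would place such businesses in different firms (Khan, 2019). A firm that earns only auction revenue may want to target consumers differently from one that also earns commissions. Separation can therefore change prices and product matches even when the technology stays the same.

Zhang, Kwark, Raghunathan and Wang (2025), hereafter ZKRW, isolate this effect in a model with two sellers. For moderate valuations, their Proposition 1 states that separation weakly hurts sellers and weakly benefits consumers.[^1] It also states that separation lowers social welfare if the commission rate exceeds a threshold,
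$$t>(3-\sqrt6)v\quad\text{and}\quad \delta>\frac{4t}{3v-t},$$
where $\delta$ is the click-through rate (CTR) of the less prominent position. These inequalities force both CTRs above $0.89$ and confine $v/t$ to $(5/3,\,1.82)$. ZKRW examine the remaining cases numerically.

This note settles the comparison for all CTRs, all commission rates and all $0<v<2t$, along the symmetric outcomes of Lemma 1. It has three main results.

1. **An exact comparison.** Proposition 1 determines whether sellers, consumers and society gain. On the ZKRW range, the welfare effect has the sign of one explicit quadratic. The commission rates at which separation raises welfare form an interval, and separation can be harmful on both sides of it.

2. **Sharp thresholds and bounds.** Proposition 2 identifies exactly the CTRs, and exactly the valuations, for which any change in targeting caused by separation lowers welfare. It also gives tight bounds on the welfare ratio. The conclusion that consumers benefit extends to all CTRs if and only if $v\ge 3t/2$.

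3. **General targeting.** Proposition 3 lets accuracy be any nonincreasing function of a consumer's distance from her nearer product. On the ZKRW range, with ties broken in favor of consumers, the two welfare thresholds and the largest possible gain are unchanged.

The bids proposed by ZKRW admit a profitable deviation, so we also supply an equilibrium foundation for their outcome. It covers joint deviations in price and bids when the fee is at most $5/6$ of the loser's value. For higher fees it covers each kind of deviation separately.

[^1]: The abstract of ZKRW reverses these two signs. We follow their Proposition 1.

## 2. LITERATURE REVIEW

The closest work is ZKRW. The model is theirs, as is the insight that precision raises commission revenue and lowers auction revenue. For moderate valuations they also derive the price formula, the form of the precision choice, and the weak comparisons for sellers and consumers. We prove what we need of these directly, on a larger domain. We know of no later work that sharpens their welfare result.

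A second stream studies information in auctions. Ganuza (2004) and Board (2009) show that informing bidders can weaken competition, and Bergemann et al. (2022) characterize optimal disclosure in second-price auctions. The signal used here is of the truth-or-noise type associated with Lewis and Sappington (1994). Armstrong, Vickers and Zhou (2009), de Cornière (2016) and Zhong (2023) study how prominence and matching precision affect product prices. Armstrong and Zhou (2022) treat consumer information as an object of design, and Ke, Lin and Lu (n.d.) do so for a platform's recommendations and ads. Proposition 3 adopts this viewpoint.

A third stream considers marketplaces with both revenue sources. Long, Jerath and Sarvary (2022) study their joint design, and Yu (2024) estimates the welfare effects of sponsored products on Amazon. Li et al. (2026) show how advertising revenue changes a platform's return policy. Achim (2026) studies how commissions respond when shopping agents bypass ads. These papers address other instruments and do not give the comparison derived here.

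## 3. MODEL SETUP

We use the model of ZKRW. Sellers $A$ and $B$ are located at $0$ and $1$ and have no production costs. A unit mass of consumers is spread uniformly on $[0,1]$. A consumer at $z$ obtains $v-tz-p_A$ from $A$, $v-t(1-z)-p_B$ from $B$, and zero from not buying. Sellers pay the platform a given share $r\in(0,1)$ of their revenue.

Each consumer sees two ads. She clicks the top one with probability $\alpha$ and the bottom one with probability $\delta$, where $0<\delta<\alpha\le1$. The clicks are independent of each other and of her location. She buys the best product she has clicked if it gives nonnegative utility.

A signal $s$ equals $z$ with probability $\beta$, the *targeting precision*. Otherwise it is an independent uniform draw. Sellers submit per-click bids that depend on $s$. The higher bidder takes the top position and pays the other bid per click. The bottom position is free.

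In the *Integrated Setup*, the platform collects commissions and advertising fees and chooses $\beta$ at no cost. In the *Independent Setup*, a separate advertising firm collects the fees and chooses $\beta$. After $\beta$ is announced, sellers choose prices and bids simultaneously.

We measure money in units of $t$, so $t=1$, and assume throughout that $0<v<2$. ZKRW impose the stronger condition
$$\frac12+\frac{\alpha}{(2-\alpha)\delta}<v<2. \tag{R}$$
We use (R) only where stated.

## 4. EQUILIBRIA IN THE TWO SETUPS

### 4.1. Purchase Decisions and Demand

Suppose the seller nearer to the signal is listed on top. Define
$$k=\alpha\delta,\qquad m=(1-\alpha)\delta,\qquad g=\alpha-\delta,\qquad N=k+2m+g,\qquad \lambda=k/N.$$
Here $N$ is the mass of consumers who click, and $\lambda$ is the share of them who click both ads.

A mass $m$ clicks only the bottom ad and a mass $m+g$ only the top ad. Pair the first group with an equal mass from the second. At each location, the combined mass $2m$ sees each product equally often. The market therefore behaves as if it had three uniformly distributed groups:

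- a mass $k$ that sees both products;
- a mass $g\beta$ that sees only the nearer product;
- a mass $M=2m+g(1-\beta)$ that sees one product at random.

Suppose both sellers charge $p$, and let $x=v-p\in[0,1]$ be the largest distance at which a consumer buys. With $S(y)=vy-y^2/2$, social welfare is
$$W(\beta;p)=2(k+g\beta)\,S\!\left(\min\{x,\tfrac12\}\right)+M\,S(x). \tag{1}$$

### 4.2. Prices and Bids

Let
$$a=\frac{v-1}{2},\qquad K=N-ak,\qquad D=k+2M,\qquad h(\beta)=\frac KD.$$
The function $h$ is strictly increasing. A subscript $0$ denotes a value at $\beta=0$. Then
$$h_0=\tfrac12+\nu\left(\tfrac12-a\right)>\tfrac12,\qquad\text{where }\ \nu=\frac{k}{D_0}=\frac{\lambda}{2-\lambda}. \tag{2}$$
Define
$$\bar p=\max\{v/2,\ v-\tfrac12\},\qquad p(\beta)=\min\{a+h(\beta),\ \bar p\},\qquad x=v-p(\beta),\qquad u=1-x.$$

A seller's *value* at a signal is his gain in expected profit, before fees, from holding the top position rather than the bottom one. Fix a *fee share* $\theta\in(0,1]$ that does not depend on $\beta$ or $r$.

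**Lemma 1.** *In either setup, let both sellers charge $p(\beta)$. At each signal, let the nearer seller bid $(1-r)v$ and the other seller bid $\theta/\alpha$ times his own value. Then the nearer seller wins, and:*

*(i) no seller gains by changing only his price or only his bids;*

*(ii) if $\theta\le5/6$, no seller gains by changing both, so the profile is a Nash equilibrium.*

All proofs are in the appendix.

Under (R) and with $\theta=\alpha$, the prices, listings and payments are exactly those of ZKRW. Only the winning bid differs. In their profile both sellers bid the same amount $b_H$ at central signals, where the top position is worth $b_H$ but costs $\alpha b_H$. If $\alpha<1$, the loser gains by bidding slightly more. The high winning bid in Lemma 1 removes this deviation without changing any payoff.

Part (ii) needs some bound on $\theta$. If $\theta=1$, $\beta=0$ and $p(0)<\bar p$, a seller can give up the top position at no loss and then profitably raise his price.

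From now on, sellers play as in Lemma 1. For $\theta>5/6$, equilibrium is meant in the sense of part (i). We make no claim about other equilibria.

The price has up to two branches. If $v\le1+\lambda/2$, then (2) gives $p(\beta)=\bar p$ for all $\beta$, and we set $\bar\beta=0$. Otherwise let $\bar\beta>0$ be the largest $\beta\in[0,1]$ with $a+h(\beta)\le\bar p$. We call $[0,\bar\beta]$ the *rising branch* when $\bar\beta>0$, and $[\bar\beta,1]$ the *flat branch* when $\bar\beta<1$. Condition (R) is equivalent to $a+h(1)<\bar p$, so it excludes the flat branch.

Let $T$ be total sales revenue, $(1-r)\theta F$ total advertising fees, $CS$ consumer surplus and $W$ social welfare. On the rising branch, $0<a<\frac12<h\le v/2$ and $u=h-a\in(0,\frac12]$. There, with $\ell(p)=\frac12\left(p^2+\frac12-4a^2\right)$,
$$\begin{aligned}
T&=p(N-Mu), & F&=gp(x-\beta u),\\
CS&=N\left(x-\tfrac14\right)-M\left(\tfrac14-\tfrac{u^2}{2}\right), & W&=N\left(v-\tfrac14\right)-M\ell(p).
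\end{aligned}\tag{3}$$
On the flat branch, $p$ and $x\le\frac12$ are constant, and
$$\begin{aligned}
T&=(\alpha+\delta+g\beta)px, & F&=g(1-\beta)px,\\
CS&=(\alpha+\delta+g\beta)x^2/2, & W&=(\alpha+\delta+g\beta)S(x).
\end{aligned}\tag{4}$$

**Lemma 2.** *(i) $T$ is strictly increasing and $F$ is strictly decreasing in $\beta$.*

*(ii) $CS$ is strictly decreasing on the rising branch. Both $CS$ and $W$ are strictly increasing on the flat branch.*

*(iii) On the rising branch, the ratio $-F'/T'$ is strictly increasing and equals*
$$\rho(\beta)=\frac{puD+2gh\,[\,2(1+\beta)h-1\,]}{p\,(uD+2kh)}.$$
*On the flat branch, the ratio equals $1$.*

### 4.3. Choice of Targeting Precision

The advertising firm maximizes $F$. The integrated platform maximizes $rT+(1-r)\theta F$, which is proportional to $\zeta T+F$ with
$$\zeta=\frac{r}{\theta(1-r)}.$$
The fee share thus only rescales the commission rate. If several precisions are optimal, the platform chooses the lowest. Let
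$$\zeta_1=\sup_{0\le\beta<1}\frac{F(\beta)-F(1)}{T(1)-T(\beta)}.$$

**Lemma 3.** *The advertising firm chooses $\beta=0$. The platform's choice $\beta^*$ is nondecreasing in $r$ and is determined as follows.*

*(i) If $\zeta>\zeta_1$, then $\beta^*=1$.*

*(ii) If $\zeta\le\zeta_1$ and $\bar\beta=0$, then $\beta^*=0$.*

*(iii) If $\zeta\le\zeta_1$ and $\bar\beta>0$, then $\beta^*$ is $0$ when $\zeta\le\rho(0)$, is $\bar\beta$ when $\zeta\ge\rho(\bar\beta)$, and otherwise is the unique solution of $\rho(\beta)=\zeta$.*

*Moreover, $\zeta_1=\rho(1)$ if $\bar\beta=1$, and $1\le\zeta_1<\infty$ if $\bar\beta<1$.*

## 5. IMPACT OF SEPARATION

Subscripts $\Gamma$ and $\Delta$ denote the Integrated and Independent Setups. If $\beta^*=0$, the two outcomes coincide. For the remaining cases, define the quadratic
$$Q(h)=\tfrac12-3a^2-\tfrac h2+\nu h\left(3a+h+h_0-\tfrac12\right). \tag{5}$$

**Proposition 1.** *Let $0<v<2$ and $0<\delta<\alpha\le1$, and let sellers play as in Lemma 1.*

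*(i) If $\beta^*>0$, separation strictly lowers sellers' profits.*

*(ii) If $0<\beta^*\le\bar\beta$, separation strictly raises consumer surplus, and*
$$W_\Gamma-W_\Delta=\frac{g\beta^*}{2}\,Q\big(h(\beta^*)\big).$$

*(iii) If $\beta^*>\bar\beta$, then $\beta^*=1$. When $v\le1+\lambda/2$, separation strictly lowers both consumer surplus and welfare. When $v>1+\lambda/2$,*
$$CS_\Gamma-CS_\Delta=\frac\alpha4-k\left(x_0-\tfrac14\right)-\frac{M_0x_0^2}{2},\qquad W_\Gamma-W_\Delta=M_0\,\ell(p_0)-m\left(v-\tfrac14\right).$$

*(iv) For fixed $v,\alpha,\delta,\theta$, the commission rates at which separation strictly raises welfare form an interval, possibly empty.*

Under (R), part (iii) never applies. Separation then raises welfare if and only if $\beta^*>0$ and $h(\beta^*)$ lies strictly between two real roots of $Q$. A root $h$ in $(h_0,h(1))$ is reached at precision $\beta=(D_0-K/h)/(2g)$, which the platform chooses at the commission rate $\theta\rho(\beta)/(1+\theta\rho(\beta))$. The endpoints of the interval in part (iv) are therefore explicit.

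Both roots can matter. Take $v=1.74$, $\alpha=\theta=0.65$ and $\delta=13/32$, so that (R) holds and Lemma 1(ii) applies. Then $Q(h)=0.2h^2-0.2728h+0.0893$ has roots near $0.546$ and $0.818$, while $h(\beta)$ runs from $0.526$ to about $0.834$. With rounded cutoffs, the outcome is as follows.

| Commission rate | Effect of separation on welfare |
|---|---|
| below $0.23$ | none |
| $0.23$ to $0.26$ | negative |
| $0.26$ to $0.47$ | positive |
| above $0.47$ | negative |

Precision raises the price, and a higher price excludes some of the consumers who see a random product. Precision also shrinks that group. In the example, exclusion dominates only at intermediate precision.

The next result gives conditions that require no knowledge of the commission rate.

**Proposition 2.** *Under the assumptions of Proposition 1, the following hold.*

*(i) Fix $\alpha,\delta$. Separation strictly lowers welfare at every $(v,r)$ with $\beta^*>0$ if and only if $\lambda\ge2/3$, that is,*
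$$\frac1\alpha+\frac1\delta\le\frac52.$$

*(ii) Fix $v$. Separation strictly lowers welfare at every $(\alpha,\delta,r)$ with $\beta^*>0$ if and only if*
$$v\le\frac{5+\sqrt{13}}{6}\approx1.434.$$

*(iii) Fix $v$. Separation strictly raises consumer surplus at every $(\alpha,\delta,r)$ with $\beta^*>0$ if and only if $v\ge3/2$.*

*(iv) For all parameters,*
$$\frac{\alpha+\delta}{2\alpha}\ \le\ \frac{W_\Delta}{W_\Gamma}\ <\ \frac87.$$
*The lower bound is attained for every $\alpha,\delta$. The constant $8/7$ cannot be lowered, even under (R).*

The ZKRW condition $\delta>4/(3v-1)$ implies $\alpha>\delta>4/5$, and hence the condition in part (i). Their welfare result is therefore a special case, and their restriction $t>(3-\sqrt6)v$ is unnecessary.

ZKRW observe numerically that separation can help when the misfit cost or the CTRs are small. Parts (i) and (ii) say exactly how small each must be for a gain to be possible. Part (iv) shows that the stakes are asymmetric: separation can destroy almost half of welfare, but it adds less than one seventh.

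A real platform need not be equally accurate for all consumers. To allow for this, call a nonincreasing function $\tau:[0,\frac12]\to[0,1]$ an *accuracy profile*. For a consumer at distance $y$ from her nearer product, the signal names that product with probability $(1+\tau(y))/2$ and names the other product otherwise. Bids are as in Lemma 1, with the named seller in the role of the nearer seller.

A constant profile $\tau\equiv\beta$ gives the payoffs of precision $\beta$. Naming the product nearer to $z$ plus independent, symmetric, atomless noise also gives an accuracy profile. We identify profiles that agree almost everywhere.

**Proposition 3.** *Assume (R). Let the firm that runs the auction choose any accuracy profile, breaking ties in favor of consumer surplus. Each profile supports a symmetric price with the properties in Lemma 1, and at these prices the following hold.*

*(i) The advertising firm chooses $\tau\equiv0$. Separation strictly lowers sellers' profits unless the platform also chooses $\tau\equiv0$.*

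*(ii) If $r<\theta/(1+\theta)$, the platform chooses the constant profile $\beta^*$, so the comparisons in Proposition 1(i) and (ii) apply unchanged.*

*(iii) For every $r$, the two inequalities in Proposition 2(iv) hold. If $\lambda\ge2/3$ or $v\le(5+\sqrt{13})/6$, separation strictly lowers welfare whenever it changes the profile. None of the constants $2/3$, $(5+\sqrt{13})/6$ and $8/7$ can be improved.*

## 6. CONCLUSION

In the two-seller marketplace of ZKRW, and along the outcomes of Lemma 1, the effect of separation can be determined exactly. It cannot raise welfare when comparison shopping is common or when products are strongly differentiated relative to their value. Elsewhere it raises welfare on at most one interval of commission rates, and by less than one seventh. Consumers can lose as well once the moderate-valuation condition is dropped.

The analysis takes the commission rate as given and assumes uniform tastes and $v<2t$. It also follows one symmetric family of outcomes. The case in which sellers bid truthfully and can adjust prices and bids together remains open.

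## REFERENCES

Achim, P. (2026). Shopping agents and the monetization of marketplaces. arXiv:2612.16755.

Armstrong, M., J. Vickers and J. Zhou (2009). Prominence and consumer search. *RAND Journal of Economics* 40(2), 209–233.

Armstrong, M. and J. Zhou (2022). Consumer information and the limits to competition. *American Economic Review* 112(2), 534–577.

Bergemann, D., T. Heumann, S. Morris, C. Sorokin and E. Winter (2022). Optimal information disclosure in classic auctions. *American Economic Review: Insights* 4(3), 371–388.

Board, S. (2009). Revealing information in auctions: The allocation effect. *Economic Theory* 38(1).

de Cornière, A. (2016). Search advertising. *American Economic Journal: Microeconomics* 8(3).

Ganuza, J.-J. (2004). Ignorance promotes competition: An auction model with endogenous private valuations. *RAND Journal of Economics* 35(3).

Ke, T. T., S. Lin and M. Y. Lu (n.d.). Information design of online platforms. *Management Science*, doi:10.1287/mnsc.2025.03083.

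Khan, L. M. (2019). The separation of platforms and commerce. *Columbia Law Review* 119(4).

Lewis, T. R. and D. E. M. Sappington (1994). Supplying information to facilitate price discrimination. *International Economic Review* 35(2).

Li, S., Y. Wu, J. Yu and M. Zhang (2026). Who pays for product returns? Advertising and return policies. arXiv:2611.22370.

Long, F., K. Jerath and M. Sarvary (2022). Designing an online retail marketplace: Leveraging information from sponsored advertising. *Marketing Science* 41(1).

Yu, C. (2024). The welfare effects of sponsored product advertising. Working paper, Stanford University.

Zhang, Z., Y. Kwark, S. Raghunathan and P. Wang (2025). Separating advertising and marketplace functions of e-commerce platforms: Is it social welfare enhancing? arXiv:2502.08548.

Zhong, Z. (2023). Platform search design: The roles of precision and price. *Marketing Science* 42(2).

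## APPENDIX

**Proof of Lemma 1.** We consider deviations by $A$ and measure his profit in units of $1-r$. Write $p=p(\beta)$. A price above $v$ sells nothing, so let the new price be $p'\in[0,v]$, and put $x'=v-p'$.

Given signal $s$, a consumer who sees only $A$ buys with probability
$$q(s,p')=\beta\,\mathbf 1\{s\le x'\}+(1-\beta)\min\{x',1\}.$$
Consumers who click both ads are unaffected by the order. The top position is therefore worth $gp'q(s,p')$ to $A$ and $gp\,q(1-s,p)$ to $B$. Both amounts are below $\alpha v$. Hence the nearer seller wins, and it never pays for $A$ to win at $s>\frac12$, where winning costs $\alpha v$.

At $s<\frac12$, winning costs $\theta gp\,q(1-s,p)\le gp\,q(s,p)$. So a change of bids alone does not pay. Any remaining deviation consists of a price $p'$ and a subset of $[0,\frac12]$, of measure $\mu$, on which $A$ keeps the top position. A change of price alone has $\mu=\frac12$.

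*Case 1: either $v\le1$, or $p=\bar p$ and $p'\ge p$.* Here $x\le\frac12$ and $p'x'\le px$. Also $q(1-s,p)=(1-\beta)x$ for $s<\frac12$. The deviation profit is at most
$$(k+m)p'x'+g\int_0^{1/2}\Big[\beta p'\mathbf 1\{s\le x'\}+(1-\beta)(p'x'-\theta px)\Big]^+ds.$$
This is at most $px\left[k+m+g\beta+\frac g2(1-\beta)(1-\theta)\right]$, which is $A$'s profit without deviating.

*Case 2: $v>1$, and either $p=a+h$ or $p'<p$.* Here $\frac12\le x<1$ and $x<p<\frac32$. Define
$$L(p')=p'\left[\tfrac k2(1+p-p')+mx'\right],\qquad f(p')=p'\left[\beta+(1-\beta)x'\right].$$
Since $1+p-p'>0$, the share of two-click consumers who buy from $A$ is at most $(1+p-p')/2$. Thus $A$'s revenue is at most $L(p')+g\mu f(p')$, with equality if he does not deviate. He saves at most $\theta g(\frac12-\mu)f(p)$ in fees. His gain is therefore at most
$$G(p',\mu)=L(p')-L(p)+g\mu\,[f(p')-f(p)]-(1-\theta)\,g\left(\tfrac12-\mu\right)f(p).$$
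Differentiation gives
$$2L'(p)+gf'(p)=N+M(v-1)-pD=D\,(a+h-p)\ge0. \tag{6}$$
The function $L+gf/2$ is concave, and either (6) is zero or $p'<p$. Hence $G(p',\frac12)\le0$. This proves (i).

Since $G$ is affine in $\mu$, part (ii) follows if $G(p',0)\le0$. For $\theta\le5/6$ it suffices to show that
$$L(p')-L(p)\le gf(p)/12. \tag{7}$$
Put $c=k/2+m$ and $J=L'(p)=\frac k2(1-p)-m(p-x)$. Then
$$L(p')-L(p)=J(p'-p)-c(p'-p)^2\le \frac{J^2}{4c}.$$
We also have
$$x-p\le f'(p)\le f(p)/p,\qquad f(p)\ge px\ge\tfrac14. \tag{8}$$

- If $J<0$, then (6) and (8) give $|J|\le gf(p)/(2p)$. Also $|J|\le c(p-x)\le 2cp/3$, because $p/3\le x<1$. Multiplying the two bounds gives (7).
- If $J\ge0$ and $p'\le p$, then $L(p')\le L(p)$.
- If $J\ge0$ and $p'>p$, then (6) is zero, so $J\le g(p-x)/2$ by (8). Also $J\le c(1-p)$. Since $(p-x)(1-p)\le(1-x)^2/4\le1/16$, we get $J^2/(4c)\le g/128\le gf(p)/32$.

Thus (7) holds in every case. ∎

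**Proof of Lemma 2.** The expressions for $T$, $CS$ and $W$ in (3) and (4) follow from the three groups of Section 4.1. Those for $F$ follow from $F=2gp\int_0^{1/2}q(1-s,p)\,ds$. The claims about the flat branch are immediate from (4).

On the rising branch, $p'(\beta)=h'=2gh/D$. Equation (6) is zero there, which gives $N-Mu=p(k+M)$. Using also $x-p=1-2h$ and $u+p=2h$, we obtain
$$\begin{aligned}
T'&=gp\,(u+2kh/D)>0,\\
-F'&=g\left[pu+h'\big(2(1+\beta)h-1\big)\right]>0,\\
CS'&=g\left(\tfrac14-\tfrac{u^2}{2}\right)-h'p(k+M)<g\left(\tfrac14-hp\right)<0.
\end{aligned}$$
The last line uses $2(k+M)>D$ and $p>h>\frac12$. This proves (i), (ii) and the formula for $\rho$.

For monotonicity of $\rho$, put $\kappa=k/K$ and $\gamma=g/K$. Substituting $D=K/h$, $2g\beta=D_0-K/h$ and $pu=h^2-a^2$ gives
$$\rho=\frac{c_1h-c_2-a^2/h^2}{2\kappa h+c_3-a^2/h^2},\qquad c_1=4\gamma+\frac{2}{h_0},\quad c_2=1+2\gamma,\quad c_3=1+2a\kappa.$$
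The derivative with respect to $h$ has the sign of
$$c_1c_3+2\kappa c_2-\frac{3(c_1-2\kappa)a^2}{h^2}+\frac{2(c_2+c_3)a^2}{h^3}.$$
We have $c_3\ge1$, and $2(c_2+c_3)\ge4+4\gamma\ge c_1$ because $h_0>\frac12$. The expression is therefore at least
$$c_1\left[1-a^2\,\frac{3h-1}{h^3}\right]\ge c_1(1-4a^2)>0,$$
where we used $4h^3-3h+1=(2h-1)^2(h+1)\ge0$. ∎

**Proof of Lemma 3.** The advertising firm's choice follows from Lemma 2(i).

The quotient defining $\zeta_1$ is the average of $-F'/T'$ over $[\beta,1]$ with weights $T'$. Lemma 2(iii) then gives the last sentence of the lemma. If $\zeta>\zeta_1$, the definition of $\zeta_1$ makes $\beta=1$ the unique optimum.

Now let $\zeta\le\zeta_1$. We claim that some optimum lies in $[0,\bar\beta]$, which is trivial if $\bar\beta=1$. If $\bar\beta<1$, the quotient is continuous and is constant on $[\bar\beta,1)$, so it attains $\zeta_1$ at a point of $[0,\bar\beta]$. That point is at least as good as $\beta=1$. The objective is affine on $[\bar\beta,1]$, so the claim follows, and with it (ii).

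On the rising branch the objective has derivative $T'(\zeta-\rho)$, and $\rho$ is strictly increasing. This gives (iii). The resulting choice is nondecreasing in $\zeta$, and hence in $r$. ∎

**Proof of Proposition 1.** By Lemma 3, we compare outcomes at $\beta^*$ and at $0$.

(i) Each seller earns $(1-r)(T-\theta F)/2$, which is strictly increasing in $\beta$ by Lemma 2(i).

(ii) The claim about consumers is Lemma 2(ii). On the rising branch, (3) gives
$$W(\beta)-W_0=g\beta\,\ell(p)-M_0\,[\ell(p)-\ell(p_0)].$$
We have
$$\ell(p)-\ell(p_0)=\tfrac12(h-h_0)(p+p_0),\qquad h-h_0=\frac{2g\beta h}{D_0},\qquad \frac{2M_0}{D_0}=1-\nu.$$
Therefore
$$W(\beta)-W_0=\frac{g\beta}{2}\left[p^2+\tfrac12-4a^2-(1-\nu)h(p+p_0)\right].$$
Since $p^2-h(p+p_0)=a^2-hh_0$, the bracket equals $\frac12-3a^2-hh_0+\nu h(2a+h+h_0)$. Substituting (2) into the term $hh_0$ gives (5). Thus, for every $\beta$ on the rising branch,
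$$W(\beta)-W_0=\frac{g\beta}{2}\,Q\big(h(\beta)\big). \tag{9}$$

(iii) Lemma 3 gives $\beta^*=1$. If $v\le1+\lambda/2$, the whole of $[0,1]$ is flat and Lemma 2(ii) applies. Otherwise (4) holds at $\beta=1$ with $x=\frac12$, giving $CS_\Gamma=\alpha/4$ and $W_\Gamma=\alpha(v-\frac14)$. Subtract the values in (3) at $\beta=0$, and use $N-M_0=k$ and $N-\alpha=m$.

(iv) Let $I=\{\beta:W(\beta)<W_0\}$. Since $Q$ is convex and $h$ is increasing, (9) shows that $I\cap[0,\bar\beta]$ is an interval. Since $W$ increases on the flat branch, $I\cap[\bar\beta,1]$ is empty or is an interval containing $\bar\beta$. So $I$ is an interval, and so is its preimage under the nondecreasing map $r\mapsto\beta^*$. ∎

**Proof of Proposition 2.** Welfare increases on the flat branch. For the sufficiency claims in (i) and (ii), and for the upper bound in (iv), it is therefore enough to consider the rising branch. There $1<v<2$ and $\frac12<h_0\le h\le v/2$, so the last term of (5) is positive. Hence
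$$Q(h)>\tfrac12-3a^2-\tfrac v4=-\psi(v),\qquad\text{where }\ \psi(v)=\frac{3v^2-5v+1}{4}. \tag{10}$$

(i) The condition $\lambda\ge2/3$ is equivalent to $\nu\ge\frac12$. It gives $h\ge h_0\ge\frac34-\frac a2$, and so
$$Q(h)\ge\tfrac12-3a^2+\tfrac h2\left(3a+h+h_0-\tfrac32\right)\ge\tfrac12-3a^2+ah>\tfrac12(1-2a)(1+3a)>0.$$

Conversely, let $\nu<\frac12$ and $v\uparrow2$. Then $\bar\beta>0$, $h_0\to\frac12$ and $u_0\to0$. Thus $Q(h_0)\to\nu-\frac12<0$ and $\rho(0)\to0$. Fix $v$ with $Q(h_0)<0$ and $\rho(0)<1$. Lemma 3 gives $\rho(0)<\zeta_1$, so $\beta^*$ is positive and arbitrarily small when $\zeta$ is slightly above $\rho(0)$. By (9), separation then strictly raises welfare.

(ii) For $1<v\le(5+\sqrt{13})/6$ we have $\psi(v)\le0$, so $Q>0$ by (10).

Conversely, let $v>(5+\sqrt{13})/6$, so that $\psi(v)>0$. Take $\delta=\varepsilon$ and $\alpha=\omega\varepsilon$ with $1<\omega<2v-1$. For small $\varepsilon$, condition (R) holds, and $\beta^*=1$ when $r$ is close enough to $1$. As $\varepsilon\to0$,
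$$\nu\to0,\qquad h(1)\to\frac{1+\omega}{4},\qquad \frac gN\to\frac{\omega-1}{\omega+1},\qquad \frac{W_0}{N}\to\frac{3v^2}{8}.$$
Letting $\omega\uparrow2v-1$ afterwards, (9) gives
$$\frac{W_0-W(1)}{W_0}\ \longrightarrow\ \frac{4(v-1)\psi(v)}{3v^3}>0. \tag{11}$$

(iii) Let $v\ge3/2$, so that $\bar\beta>0$. By Proposition 1, only the case $\beta^*=1>\bar\beta$ needs attention. There $CS_\Gamma=\alpha/4\le N/4$. On the other hand,
$$\frac{CS_0}{N}=\lambda\left(x_0-\tfrac14\right)+(1-\lambda)\frac{x_0^2}{2}$$
increases in $x_0$, and $x_0=\frac v2-\nu(1-\frac v2)\ge\frac{3-\nu}{4}$. Substituting this bound and $\lambda=2\nu/(1+\nu)$ gives
$$\frac{CS_0}{N}-\frac14\ge(1-\nu)\left[\frac{\nu}{4(1+\nu)}+\frac{1+\nu}{32}\right]>0.$$

Conversely, if $v<3/2$, take $\alpha=1$ and $\delta$ close to $1$, so that $v\le1+\lambda/2$. For large $r$, Proposition 1(iii) shows that separation lowers consumer surplus.

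(iv) *Lower bound.* Put $S_1=S(\min\{x_0,\frac12\})$ and $S_2=S(x_0)\ge S_1$. Expression (1) is nonincreasing in the price, and $p(\beta)\ge p_0$. Hence
$$W(\beta)\le W(\beta;p_0)=W_0+g\beta(2S_1-S_2)\le W_0+gS_1\le\frac{2\alpha}{\alpha+\delta}W_0, \tag{12}$$
where the last step uses $W_0=2kS_1+M_0S_2\ge(\alpha+\delta)S_1$. By (4), equality holds when $v\le1+\lambda/2$ and $\beta^*=1$.

*Upper bound.* We first show that $W_0\ge3Nv^2/8$ when $\bar\beta>0$. Since $p_0=\frac v2+\nu(1-\frac v2)\le1$,
$$\ell(p_0)-\ell(v/2)\le\nu\left(\tfrac12-\tfrac{v^2}{8}\right)\le\nu\,\ell(v/2)\le\lambda\,\ell(p_0).$$
The middle step uses $\ell(v/2)-(\frac12-\frac{v^2}{8})=(v-1)(3-v)/4\ge0$. Consequently
$$\frac{W_0}{N}=v-\tfrac14-(1-\lambda)\ell(p_0)\ge v-\tfrac14-\ell(v/2)=\frac{3v^2}{8}.$$

Next, on the rising branch, $g\beta=\frac{D_0}{2}(1-h_0/h)<N(1-1/v)$. If $W(\beta)<W_0$, then (9) and (10) give $\psi(v)>0$ and
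$$\frac{W_0-W(\beta)}{W_0}<\frac{4(v-1)\psi(v)}{3v^3}\le\frac18.$$
The last inequality holds because, for $1\le v\le2$,
$$3v^3-32(v-1)\psi(v)=(2-v)(21v^2-22v+4)\ge0.$$
Thus $W(\beta)>\frac78W_0$ for every $\beta$. The limit in (11) tends to $\frac18$ as $v\uparrow2$, so the constant is sharp under (R). ∎

**Proof of Proposition 3.**

*Step 1: the price.* Condition (R) implies $v>1$. For $u\in(0,\frac12)$, put $p=v-1+u$, $x=1-u$ and $e=\int_0^u\tau$. Consider the equation
$$N-M_0u+ge=p\,(N-g\tau^\circ),\qquad \tau(u+)\le\tau^\circ\le\tau(u-). \tag{13}$$
The left side is nonincreasing in $u$, because $g\le M_0$. The right side is strictly increasing, with its jumps filled by the choice of $\tau^\circ$. The left side is larger near $u=0$, since $v<2$. As $u\uparrow\frac12$, the left side minus the right side tends to at most $\alpha-(v-\frac12)(2-\alpha)\delta$, which is negative by (R). So (13) has a unique solution $(u,\tau^\circ)$.

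Suppose the signal names $A$. A consumer who sees only $A$, at price $v-x'$ with $x'\in[0,1]$, buys with probability
$$w(x')=x'+\int_0^{\min\{x',\,1-x'\}}\tau.$$
For $x'>1$ the probability is $1$. The function $w$ is concave, with $w(x)=x+e$ and supergradient $1-\tau^\circ$ at $x$. At this signal, a consumer who sees only $B$ at price $p$ buys with probability $x-e\le w(x)$.

Case 2 in the proof of Lemma 1 now applies with
$$f(p')=p'\left[x+e+(1-\tau^\circ)(p-p')\right].$$
Indeed, $f$ is concave and bounds $p'w(x')$ from above, with equality at $p$. It satisfies (8), and (13) says that $2L'(p)+gf'(p)=0$. So $p$ has the properties in Lemma 1.

The resulting payoffs are
$$T(\tau)=p(N-M_0u+ge),\qquad F(\tau)=gp(x-e),$$
$$W(\tau)=W(0;p)+g\int_0^u\tau(y)(v-y)\,dy+g\int_u^{1/2}\tau(y)(1-2y)\,dy. \tag{14}$$
By Helly's selection theorem, the profiles are compact under almost-everywhere convergence. Limits of solutions of (13) solve (13) for the limit profile, so uniqueness makes the price and payoffs continuous in $\tau$. The choices described in the proposition therefore exist.

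*Step 2: comparison with a constant profile.* Given $\tau$, set
$$\beta=\frac{e+p\tau^\circ}{u+p},\qquad E=e-\beta u=p(\beta-\tau^\circ).$$
Since $u\tau^\circ\le e\le u$, we have $\tau^\circ\le\beta\le1$ and $E\ge0$. Also, $\beta=0$ only if $\tau\equiv0$.

Equation (13) depends on the profile only through $e+p\tau^\circ$. The constant profile $\beta$ therefore has the same price, $p=p(\beta)$, and
$$T(\tau)=T(\beta)+gpE,\qquad F(\tau)=F(\beta)-gpE. \tag{15}$$
Together with Lemma 2(i), this proves (i).

*Step 3: welfare under the chosen profile.* Raising $\tau$ to $\tau^\circ$ on $(u,\frac12]$ preserves monotonicity, the price and all profits. By (14), it strictly raises consumer surplus unless nothing changes. The platform's chosen profile therefore equals $\tau^\circ$ on that interval.

On $[0,u]$, both $\tau(y)-\beta$ and $v-y$ are nonincreasing. Chebyshev's integral inequality gives $\int_0^u(\tau(y)-\beta)(v-y)\,dy\ge E(v-u/2)$. Hence, by (14),
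$$W(\tau)-W(\beta)\ge g(\beta-\tau^\circ)\left[p\left(v-\tfrac u2\right)-\left(\tfrac12-u\right)^2\right]\ge0, \tag{16}$$
because $p>\frac12$ and $v-\frac u2>\frac34$.

*Step 4: part (ii).* The condition $r<\theta/(1+\theta)$ means $\zeta<1$. By (15),
$$\zeta T(\tau)+F(\tau)=\zeta T(\beta)+F(\beta)-(1-\zeta)gpE.$$
Under (R), $\beta^*$ is the unique optimal constant. An optimal profile must therefore have $\beta=\beta^*$ and $E=0$. Then $\tau^\circ=\beta^*$ and $e=\beta^*u$, so monotonicity gives $\tau=\beta^*$ on $[0,u)$. Step 3 gives the same on $(u,\frac12]$.

*Step 5: part (iii).* The proof of Proposition 2 shows that $W(\beta)>\frac78W_0$ for every $\beta$. It also shows that $W(\beta)>W_0$ for every $\beta>0$ under either stated condition. By (16), both conclusions carry over to the chosen profile. For the lower bound, (14) gives $W(\tau)\le W(1;p)\le W(1;p_0)$, and (12) applies.

It remains to check sharpness. Any $\lambda<2/3$ is attained by a pair $\alpha>\delta$ close enough together that (R) holds for $v$ near $2$. The example in Proposition 2(i) uses $\zeta<1$, so part (ii) preserves it.

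The examples for the other two constants satisfy (R) and use large $\zeta$. For $\zeta\ge1$, the bound $e\le u$ gives
$$\zeta T(\tau)+F(\tau)\le p\left[\zeta(N-2mu)+g(1-2u)\right],$$
with equality for $\tau\equiv1$. View the right side as a function of $p$, with $u=p-v+1$. Every profile has $p\le p(1)$ by Step 2, and on that range the derivative is
$$\zeta(N-2mu-2mp)+g(1-2u-2p)\ge\zeta k\,p(1)-3g.$$
This is positive for large $\zeta$. An optimal profile then has price $p(1)$, which forces $e=u$ and $\tau^\circ=1$. By Step 3, the platform chooses $\tau\equiv1$. The examples in (11) therefore carry over. ∎
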